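# On the Samplings That Support Parallel Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tappenden, Takáč and Richtárik [1] analyse the parallel coordinate descent method (PCDM) for an arbitrary uniform sampling, assuming an expected separable overapproximation (ESO). We ask which property of the sampling makes a good ESO possible. For quadratics, only the probabilities of drawing pairs of coordinates matter. For general smooth convex functions we determine the best ESO parameter of every uniform sampling, up to a factor $O(\log^2 n)$. It measures how much of the sampled set can be caught by a small set of low entropy. We remove the logarithms for doubly uniform samplings and for a family of $k$-wise independent samplings. Samplings with equal pair probabilities can differ by a factor of order $\sqrt n$, and stepsizes that are safe for all quadratics in the class can stop PCDM from converging.

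## 1 Introduction

Parallel coordinate descent updates a random set of coordinates at each iteration. Its stepsizes must allow for interference between the simultaneous updates, and this limits the benefit of additional processors. We consider the problem

$$\min_{x\in\mathbf R^n}F(x)=f(x)+\Psi(x),$$

where $f$ is smooth and convex, and $\Psi$ is proper, closed, convex and separable.

In [1], the interference is summarized by the ESO parameter. The formulas for it in [1, Appendix A] use at most the probability that two given coordinates are drawn together. They rest on different smoothness assumptions, and Example 22 of [1] shows that they can disagree widely when the curvature of $f$ varies from point to point.

This suggests a question. *When curvature may vary, what does the best ESO parameter depend on?* In particular, can an ESO be checked one Hessian at a time? The difficulty is that $f$ may curve differently along each of the steps that the sampling can produce.

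### 1.1 Brief literature review

PCDM and the ESO are due to Richtárik and Takáč [2]. ESOs for partially separable functions appear in [1, 2, 5, 6], and for smoothed maxima in [7]. Salzo and Villa [9] extended the convergence theory under such inequalities.

The spectral stepsizes of [3, 4] assume that one fixed matrix bounds every Hessian. Under that assumption, Qu and Richtárik [8] treated arbitrary samplings through their pair probabilities. Theirs is the closest earlier work. Given only the coordinate and global Lipschitz constants, the bounds we know of are the two elementary ones discussed in [7, Section 1.2]. In our notation they read $\beta\le\min\{\sigma,\tau\}$.

Cheung, Cole and Tao [10] make coordinate descent stall by using asynchronous delays, whereas our method is synchronous. An interpolation formula resembling Theorem 6 is known for minibatch SGD [11].

We borrow several techniques. Encoding a vector by the corrections of a greedy procedure follows Zhang's covering argument [12], and the word "container" comes from [13]. Building smooth functions from martingale inequalities goes back to Pisier [14]; see also [15]. The martingale inequality we use is due to Alon et al. [16].

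### 1.2 Summary of contributions

Let the coordinate Lipschitz constants be $1$, the global constant be $\sigma$, and the expected number of sampled coordinates be $\tau$. Let $\beta$ be the smallest ESO parameter valid for all such functions.

1. **A formula for every uniform sampling.** Theorem 2 determines $\beta$, up to $O(\log^2n)$, by a quantity that involves only $\sigma$ and the law of the sampled set.
2. **A general ESO for doubly uniform samplings.** Theorem 6 needs neither separability nor a fixed matrix bound. For these samplings an ESO can be checked one Hessian at a time, at the price of a factor $4$.
3. **Sharp bounds under limited independence.** Theorems 8 and 10 give upper and lower bounds that match up to absolute constants in the cases of Table 1.
4. **Failure of the method itself.** For every $k$, there is a $k$-wise independent sampling on which PCDM can fail to make any progress, with stepsizes that are safe under full independence (Theorem 12).

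| Sampling | Quadratics | Smooth convex, earlier | Smooth convex, this paper |
|---|---|---|---|
| $\tau$-nice | $\le2$ | $O(\sqrt n)$ | $\Theta(1)$ |
| Line in a projective plane | $\le 2$ | $O(\sqrt n)$ | $\Theta(\sqrt n)$ |
| Graph of a polynomial of degree $<k$, $2\le k\le\tau$ | $\le 2$ | $O(\sqrt n)$ | $\Theta(\sqrt n/k)$ |

*Table 1: The parameter $\beta$ when $\tau=\sigma\approx\sqrt n$.*

### 1.3 Paper outline

Section 2 fixes notation. Section 3 states the main result, and Section 4 proves it. Section 5 gives the bounds without logarithms, and Section 6 treats non-convergence. Section 7 compares our results with earlier ESOs.

## 2 Notation and assumptions

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $e_i$ for the unit vectors and $e$ for their sum. For $S\subseteq[n]$ put

$$h_{[S]}=\sum_{i\in S}h_ie_i,\qquad h(S)=\sum_{i\in S}h_i .$$

The Euclidean norm is $\|\cdot\|$, and $\|h\|_v^2=\sum_iv_ih_i^2$. Shannon entropy is denoted by $H$, and $\log$ is the natural logarithm.

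### 2.1 Smoothness

For positive vectors $L,w$, let $\mathcal F(L,w)$ be the class of differentiable convex functions such that, for all $x,h,t,i$,

$$f(x+te_i)\le f(x)+t\,\partial_if(x)+\tfrac12L_it^2,\tag{1}$$

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\|h\|_w^2.\tag{2}$$

For $1\le\sigma\le n$ put $\mathcal F_\sigma=\mathcal F(e,\sigma e)$.

We call $f$ *centered* if $f(0)=0$ and $\nabla f(0)=0$. A centered function is nonnegative and satisfies the standard inequalities

$$\sum_i(\partial_if(z))^2/w_i\le 2f(z),\qquad \sum_i(\partial_if(z))^2/w_i\le\langle\nabla f(z),z\rangle.\tag{3}$$

### 2.2 Samplings and the ESO

A *sampling* $\hat S$ is a random subset of $[n]$. All our samplings are *uniform*: $\mathbf P(i\in\hat S)=\alpha$ for every $i$. We put $\tau=\alpha n$ and assume $\tau\ge1$. This costs nothing, since discarding empty draws does not change the valid ESO parameters.

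A sampling is *doubly uniform* if sets of equal size are equally likely. It is *$\tau$-nice* if, in addition, $|\hat S|=\tau$ always.

The function $f$ admits an *ESO with parameter $v$* if, for all $x,h$,

$$\mathbf E f(x+h_{[\hat S]})\le f(x)+\alpha\left(\langle\nabla f(x),h\rangle+\tfrac12\|h\|_v^2\right).\tag{4}$$

The class $\mathcal F(L,w)$ is closed under translations and under adding affine functions. To prove (4) for the whole class, it therefore suffices to show $2\mathbf Ef(h_{[\hat S]})\le\alpha\|h\|_v^2$ for centered $f$.

## 3 Parallel coordinate descent and its best parameter

### 3.1 The method

At iteration $t$, PCDM draws an independent copy $S_t$ of $\hat S$ and sets $x_{t+1}=x_t+h_{[S_t]}$, where $h$ minimizes

$$\langle\nabla f(x_t),h\rangle+\tfrac12\|h\|_v^2+\Psi(x_t+h).$$

If (4) holds and $x_*$ is a minimizer, then [1, Theorem 3] gives

$$\mathbf EF(x_t)-F_*\le\frac{\frac12\|x_0-x_*\|_v^2+F(x_0)-F_*}{1+\alpha t}.\tag{5}$$

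Let $\beta=\beta(\hat S,\sigma)$ be the least number such that every $f\in\mathcal F_\sigma$ satisfies (4) with $v=\beta e$. For large $t$, the distance term in (5) improves on that of the serial method by the factor $\tau/\beta$. We have

$$\max\{1,\alpha\sigma\}\le\beta\le\sigma.\tag{6}$$

The upper bound follows from (2). For the lower bounds, take $h=e$ and the quadratics $\frac12\|x\|^2$ and $\frac{\sigma}{2n}\langle e,x\rangle^2$.

The number $\beta$ also decides whether PCDM is monotonic in expectation. A suitable linear $\Psi$ produces any prescribed update $h$ at $x$, and then

$$\mathbf EF(x+h_{[\hat S]})-F(x)=\mathbf Ef(x+h_{[\hat S]})-f(x)-\alpha\langle\nabla f(x),h\rangle-\alpha\|h\|_v^2 .$$

Hence PCDM with $v=\lambda e$ is monotonic in expectation for all $f\in\mathcal F_\sigma$ and all linear $\Psi$ if and only if $\lambda\ge\beta/2$.

### 3.2 The main result

**Definition 1.** A *container* is a random set $C\subseteq[n]$ that is jointly distributed with $\hat S$. Its cost is

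$$\operatorname{cost}(C)=\frac{\mathbf E|C|}{\sigma}+H(C).$$

Let $\Gamma=\Gamma(\hat S,\sigma)$ be the least number such that

$$\big(\mathbf E\,h(C\cap\hat S)\big)^2\le\Gamma\,\alpha\|h\|^2\operatorname{cost}(C)\tag{7}$$

for all containers $C$ and all weights $h\ge0$.

Thus $\Gamma$ is large when a small set with a short description catches much of $\hat S$.

**Theorem 2.** *There is an absolute constant $c_0$ such that, for every uniform sampling and every $1\le\sigma\le n$,*

$$\tfrac16\,\Gamma(\hat S,\sigma)\le\beta(\hat S,\sigma)\le c_0\,(\log n)^2\,\Gamma(\hat S,\sigma).$$

The first inequality says that a cheap container rules out long steps. For example, $C=\hat S$ and $h=e$ give $\tau/\beta\le6(\tau/\sigma+H(\hat S))$. The second says that, up to logarithms, containers are the only obstruction. It has the following consequence.

**Corollary 3.** *If $\mathbf P(T\subseteq\hat S)\le(K\alpha)^{|T|}$ for all $T\subseteq[n]$, then $\beta\le4c_0(\log n)^2(1+K^2\alpha\sigma)$.*

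The case $K=1$ includes all uniform determinantal and negatively associated samplings. By (6), all of these are optimal up to logarithms.

## 4 Proof of the main result

### 4.1 Moreau envelopes

Every function used in our lower bounds is the envelope of a finite convex function $V$ satisfying

$$V(y+te_i)+V(y-te_i)-2V(y)\le t^2\quad\text{for all }y,t,i.\tag{8}$$

**Lemma 4.** *For such a $V$, the function $f(x)=\min_y\{V(y)+\frac\sigma2\|x-y\|^2\}$ belongs to $\mathcal F_\sigma$. Moreover:*

*(i) if $V(y)\ge\langle g,y\rangle-r$ for all $y$, then $f(x)\ge\langle g,x\rangle-r-\|g\|^2/(2\sigma)$ for all $x$;*

*(ii) if $g\in\partial V(y)$ and $x=y+g/\sigma$, then $\nabla f(x)=g$ and $f(x)=V(y)+\|g\|^2/(2\sigma)$.*

*Proof.* Convexity, (2) and (ii) are standard properties of the Moreau envelope. Part (i) follows by taking the envelope of the affine minorant.

Let $y$ attain the minimum at $x$. Using $y\pm te_i$ at $x\pm te_i$ shows that $f$ satisfies (8). Hence $t\mapsto f(x+te_i)-t^2/2$ is concave, which gives (1). ∎

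### 4.2 Main technical lemma

The next lemma shows that a gradient has a short approximate description at every scale.

**Lemma 5.** *Let $f\in\mathcal F_\sigma$ be centered, let $\gamma_0>0$, and put $\gamma_j=2^{-j}\gamma_0$. Given $z$, put $g=\nabla f(z)$ and $\xi=\langle g,z\rangle$. There are points $y_j\in\gamma_j\mathbf Z^n$, $j\ge1$, with*

$$\|\nabla f(y_j)-g\|_\infty<\gamma_j,\qquad\sum_{j\ge1}\gamma_j\|y_j\|_1\le4\xi.$$

*Proof.* The function $\phi(y)=f(y)-\langle g,y\rangle$ satisfies $\phi(0)=0$ and $\min\phi=f(z)-\xi\ge-\xi$.

Start at $y=0$ and run phases $j=1,2,\dots$. In phase $j$, as long as some $i$ has $|\partial_i\phi(y)|\ge\gamma_j$, take the least such $i$ and subtract $\gamma_j\operatorname{sign}(\partial_i\phi(y))e_i$ from $y$. By (1), each step lowers $\phi$ by at least $\gamma_j^2/2$. So phase $j$ ends after finitely many steps $N_j$, and $\sum_j\gamma_j^2N_j\le2\xi$.

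Let $y_j$ be the point reached at the end of phase $j$. It lies in $\gamma_j\mathbf Z^n$ and satisfies the first claim. Finally,

$$\sum_j\gamma_j\|y_j\|_1\le\sum_j\gamma_j\sum_{l\le j}\gamma_lN_l=2\sum_l\gamma_l^2N_l\le4\xi.\qquad∎$$

We also need an entropy bound. For a random $Z\in\mathbf Z^n$, Gibbs' inequality with reference law proportional to $n^{-4\|z\|_1}$ gives

$$H(Z)\le4\log n\;\mathbf E\|Z\|_1+n\log\frac{1+n^{-4}}{1-n^{-4}}\le4\log n\;\mathbf E\|Z\|_1+3n^{-3}.\tag{9}$$

### 4.3 Proof of Theorem 2

Throughout, $h\ne0$ and $a=\alpha\|h\|^2$.

**Lower bound.** Fix a container $C$ and $h\ge0$. Put $A=\mathbf Eh(C\cap\hat S)$ and $\pi_i=\mathbf P(i\in C)$, and define

$$V(y)=\log\sum_{B\subseteq[n]}\mathbf P(C=B)\exp(y(B)).$$

This function is convex. It satisfies (8), because $\partial_i^2V$ is the variance of a $\{0,1\}$-valued variable. Also $V(0)=0$, $\nabla V(0)=\pi$, and $V(y)\ge y(B)+\log\mathbf P(C=B)$ for each $B$.

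Let $f$ be its envelope and let $x=\pi/\sigma$. Lemma 4(ii) gives $\nabla f(x)=\pi$ and

$$f(x)=\frac{\|\pi\|^2}{2\sigma}\le\frac{\|\pi\|^2}{\sigma}=\mathbf Ex(C).$$

Apply Lemma 4(i) with $g=e_{[C]}$ and take expectations. For every $t$,

$$\mathbf Ef(x+th_{[\hat S]})\ge\mathbf Ex(C)+tA-\operatorname{cost}(C).$$

Comparing with (4), we obtain

$$t\,(A-\alpha\langle\pi,h\rangle)-\tfrac12\beta at^2\le\operatorname{cost}(C).$$

Maximizing over $t$ gives $A-\alpha\langle\pi,h\rangle\le\sqrt{2\beta a\operatorname{cost}(C)}$.

Next, $\|\pi\|^2\le\mathbf E|C|\le\sigma\operatorname{cost}(C)$, and $\alpha\sigma\le\beta$ by (6). Hence $\alpha\langle\pi,h\rangle\le\sqrt{\beta a\operatorname{cost}(C)}$. Adding the two estimates shows that $\Gamma\le(1+\sqrt2)^2\beta\le6\beta$.

**Upper bound.** We must bound $2\mathbf Ef(h_{[\hat S]})/a$ for centered $f\in\mathcal F_\sigma$. By reflecting coordinates we may assume $h\ge0$. Since $\beta\ge1$, we may also assume that this ratio is at least $1$.

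Put $g=\nabla f(h_{[\hat S]})$ and $\Xi=\mathbf E\langle g,h_{[\hat S]}\rangle$. Convexity and (3) give

$$a/2\le\mathbf Ef(h_{[\hat S]})\le\Xi,\qquad\mathbf E\|g\|^2\le\sigma\Xi,\qquad\|g\|_\infty\le n\|h\|.\tag{10}$$

Apply Lemma 5 with $z=h_{[\hat S]}$ and $\gamma_0=n\|h\|$. For $1\le j\le m:=\lceil\log_2(12n^{3/2})\rceil$ define the container

$$C_j=\{i:\partial_if(y_j)\ge2\gamma_j\}.$$

It is a function of $y_j$ alone, and

$$\{i:g_i\ge3\gamma_j\}\subseteq C_j\subseteq\{i:g_i>\gamma_j\}.\tag{11}$$

*The containers are cheap.* The second inclusion gives $\sum_j\gamma_j^2|C_j|\le\frac43\|g\|^2$. Next apply (9) to $y_j/\gamma_j$. By Lemma 5 and $\sum_{j\ge1}\gamma_j^2=n^2\|h\|^2/3$,

$$\sum_{j=1}^m\gamma_j^2H(C_j)\le16\,\Xi\log n+\|h\|^2/n.$$

Since $\|h\|^2/n\le a\le2\Xi$, we conclude that

$$\sum_{j=1}^m\gamma_j^2\operatorname{cost}(C_j)\le\left(\tfrac43+16\log n+2\right)\Xi\le21\,\Xi\log n.\tag{12}$$

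*The containers catch the gradient.* We claim that, for every $i$,

$$g_i\le3\gamma_m+3\sum_{j=1}^m\gamma_j\mathbf 1\{i\in C_j\}.$$

This is clear if $g_i<3\gamma_m$. Otherwise, let $l\ge1$ be least with $g_i\ge3\gamma_l$. Minimality and (10) give $g_i\le6\gamma_l$. By (11), $i\in C_j$ for all $l\le j\le m$, so the right side is at least $6\gamma_l$. This proves the claim.

Multiply the claim by $h_i$, sum over $i\in\hat S$ and take expectations:

$$\Xi\le3\gamma_m\alpha\|h\|_1+3\sum_{j=1}^m\gamma_j\,\mathbf Eh(C_j\cap\hat S).$$

By the choice of $m$, the first term is at most $a/4\le\Xi/2$. Applying (7), the Cauchy–Schwarz inequality and (12) to the second term yields

$$\Xi/2\le3\sqrt{\Gamma a}\,\sqrt{21\,m\,\Xi\log n}.$$

Therefore $2\mathbf Ef(h_{[\hat S]})/a\le2\Xi/a\le1512\,\Gamma\,m\log n$. Since $m=O(\log n)$, the theorem follows. ∎

### 4.4 Proof of Corollary 3

For $u\in[0,1]^n$, expanding the product $\prod_i(1+(\exp(u_i)-1)\mathbf 1\{i\in\hat S\})$ gives

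$$\mathbf E\exp(u(\hat S))\le\exp(2K\alpha\|u\|_1).$$

Fix $C$, $h\ge0$ and $t>0$. Let $h'$ keep the entries of $h$ that are at most $1/t$ and be zero elsewhere. Put $\psi(B,S)=th'(B\cap S)-2K\alpha th'(B)$, so that $\mathbf E\exp\psi(B,\hat S)\le1$ for each fixed $B$. By Jensen's inequality,

$$\mathbf E\psi(C,\hat S)-H(C)\le\log\sum_B\mathbf P(C=B)\,\mathbf E\exp\psi(B,\hat S)\le0.$$

The remaining entries contribute at most $\alpha\|h-h'\|_1\le ta$. Hence

$$\mathbf Eh(C\cap\hat S)\le H(C)/t+ta+2K\alpha\|h\|\sqrt{\mathbf E|C|}.$$

Optimizing over $t$ and applying Cauchy–Schwarz gives $\Gamma\le4(1+K^2\alpha\sigma)$. Now use Theorem 2. ∎

## 5 Bounds without logarithmic factors

### 5.1 Case 1: Doubly uniform samplings

Put $\bar\tau=\mathbf E|\hat S|^2/\mathbf E|\hat S|$ and $b=(\bar\tau-1)/(n-1)$.

**Theorem 6.** *If $\hat S$ is doubly uniform, then every $f\in\mathcal F(L,w)$ admits an ESO with*

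$$v=\frac{n-\bar\tau+1}{n}\,L+\frac{\bar\tau}{n}\,w.\tag{13}$$

*The parameter $2((1-b)L+bw)$ is also valid.*

*Proof.* Let $f$ be centered. Suppose first that $\hat S$ is $\tau$-nice with $\tau<n$. List its elements in uniformly random order $i_1,\dots,i_\tau$, and put $T_t=\{i_1,\dots,i_t\}$. Consider the martingale

$$Y_t=\mathbf E[h_{[\hat S]}\mid i_1,\dots,i_t]=h_{[T_t]}+\frac{\tau-t}{n-t}\,h_{[T_t^c]}.$$

With $i=i_{t+1}$, we have $Y_{t+1}=Z_t+c_th_ie_i$, where

$$Z_t=h_{[T_t]}+\frac{\tau-t-1}{n-t-1}\,h_{[T_t^c]},\qquad c_t=\frac{n-\tau}{n-t-1}.$$

Write $\mathbf E_t$ for expectation given $i_1,\dots,i_t$. These indices determine $Z_t$, so (1) gives

$$\mathbf E_tf(Y_{t+1})\le f(Z_t)+\langle\nabla f(Z_t),Y_t-Z_t\rangle+\tfrac12c_t^2\,\mathbf E_t[L_ih_i^2].$$

By convexity, the first two terms on the right sum to at most $f(Y_t)$. Each $i_{t+1}$ is uniform on $[n]$, and $Y_0=\alpha h$. Summing over $t$ and using (2),

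$$2\mathbf Ef(h_{[\hat S]})\le\alpha^2\|h\|_w^2+\frac{\|h\|_L^2}{n}\sum_{t<\tau}c_t^2.$$

Finally,

$$\sum_{t<\tau}c_t^2\le(n-\tau)(n-\tau+1)\sum_{j=n-\tau}^{n-1}\frac1{j(j+1)}=\frac{\tau(n-\tau+1)}n.$$

This proves (13) for $\tau<n$. For $\tau=n$ it follows from (2).

If $2\le\tau<n$, then (13) is at most $2((1-b)L+bw)$. If $\tau=1$ or $\tau=n$, the latter parameter is valid by (1) or (2).

For a general doubly uniform sampling, condition on $|\hat S|$. Both parameters are affine in $|\hat S|$, and they are averaged with weights proportional to $|\hat S|$. This replaces $|\hat S|$ by $\bar\tau$. ∎

**Corollary 7 (One Hessian at a time).** *Let $\hat S$ be doubly uniform, and let $f$ be convex and $C^2$. If every quadratic Taylor model of $f$ admits an ESO with parameter $v$, then $f$ admits one with parameter $4v$.*

*Proof.* Two distinct coordinates are drawn together with probability $\alpha b$. So the hypothesis says that, for all $x$,

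$$(1-b)\operatorname{Diag}(\nabla^2f(x))+b\nabla^2f(x)\preceq\operatorname{Diag}(v).$$

Both terms on the left are positive semidefinite. If $0<b<1$, apply Theorem 6 with $L=v/(1-b)$ and $w=v/b$. If $b=0$, then $|\hat S|\le1$ and (1) holds with $L=v$. If $b=1$, then (2) holds with $w=v$. ∎

### 5.2 Case 2: Limited independence

**Theorem 8.** *Let $|\hat S|=\tau$ always, and let $1\le k\le\tau$. Suppose that $\mathbf P(i\in\hat S\mid T\subseteq\hat S)\le\rho$ whenever $|T|<k$, $i\notin T$ and $\mathbf P(T\subseteq\hat S)>0$. Then every $f\in\mathcal F(L,w)$ admits an ESO with*

$$v=5\left(\frac\tau kL+\rho w\right).$$

*Proof.* Let $f$ be centered, and define $i_t$ and $T_t$ as above. Let $t<k$. Given $i_1,\dots,i_t$, the next index equals $i$ with a probability $q_i\le\rho/(\tau-t)$. Unconditionally it is uniform. Therefore

$$\mathbf E\Big\|\sum_iq_ih_ie_i\Big\|_w^2\le\mu_t^2:=\frac{\rho\|h\|_w^2}{n(\tau-t)}.$$

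Put $s_t=(2\mathbf Ef(h_{[T_t]}))^{1/2}$ and $\ell=\|h\|_L^2/n$. By (1), (3) and Cauchy–Schwarz,

$$s_{t+1}^2\le s_t^2+2s_t\mu_t+\ell.$$

Induction gives $s_k\le\sqrt{k\ell}+\sum_{t<k}\mu_t$. We also have $\sum_{t<k}(\tau-t)^{-1/2}\le2k/\sqrt\tau$.

Apply these bounds with $(\tau/k)h$ in place of $h$. Since $h_{[\hat S]}=\mathbf E[(\tau/k)h_{[T_k]}\mid\hat S]$, Jensen's inequality gives

$$2\mathbf Ef(h_{[\hat S]})\le\alpha\left(\sqrt{\tau/k}\,\|h\|_L+2\sqrt\rho\,\|h\|_w\right)^2\le\alpha\|h\|_v^2.\qquad∎$$

For a matching lower bound, we replace entropy by the *Littlestone dimension* of a family $\mathcal C$ of subsets of $[n]$. Consider a complete binary tree whose internal nodes are labelled by coordinates. It is *shattered* if, for each root-to-leaf path, some member of $\mathcal C$ contains the labels at which the path turns right and omits those at which it turns left. The dimension is the largest depth of a shattered tree.

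If any $k$ distinct coordinates lie in at most one member, then the dimension is at most $k$. Indeed, the labels on the rightmost path of a shattered tree are distinct, and at most one member is consistent with $k$ right turns.

We use the following bound of Alon et al. [16], which underlies their Theorems 2.3 and 2.4. Let $\mathcal C$ have dimension at most $d$, where $d\ge1$. Let $\epsilon_t$ be independent uniform signs, and let each coordinate $i_t$ be a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Then, for an absolute constant $\kappa$,

$$\mathbf E\max_{B\in\mathcal C}\Big|\sum_{t=1}^m\epsilon_t\mathbf 1\{i_t\in B\}\Big|\le\kappa\sqrt{dm}.\tag{14}$$

**Lemma 9.** *For such a family, put $\phi(y)=\max_{B\in\mathcal C}|y(B)|$. There is an even convex function $V$ that satisfies (8) and $\phi\le V\le\phi+2\kappa^2d$.*

*Proof.* Fix an integer $M\ge1$ and put $\delta=2\kappa\sqrt{d/M}$. Define $\phi_0=\phi$ and

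$$\phi_{m+1}(y)=\max_i\tfrac12\big(\phi_m(y+\delta e_i)+\phi_m(y-\delta e_i)\big).$$

Each $\phi_m$ is even, convex and $1$-Lipschitz in $\ell_1$. Unrolling the recursion shows that $\phi_m(y)$ is the maximum of $\mathbf E\phi(y+\delta\sum_{t\le m}\epsilon_te_{i_t})$ over adaptive choices of the $i_t$. By convexity and subadditivity of $\phi$, and by (14),

$$\phi\le\phi_m\le\phi+\delta\kappa\sqrt{dm}.$$

So the average $V_M=\frac1M\sum_{m=0}^{M-1}\phi_m$ lies between $\phi$ and $\phi+2\kappa^2d$. Telescoping gives

$$V_M(y+\delta e_i)+V_M(y-\delta e_i)-2V_M(y)\le\tfrac2M(\phi_M(y)-\phi_0(y))\le\delta^2.$$

Summing these second differences proves (8) for $V_M$ whenever $t\in\delta\mathbf Z$. Now let $M\to\infty$, so that $\delta\to0$. By the Arzelà–Ascoli theorem a subsequence converges locally uniformly, and its limit has all the stated properties. ∎

**Theorem 10.** *Suppose that a container $C$ takes values in a family of Littlestone dimension at most $d$, where $d\ge1$. Then*

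$$\beta(\hat S,\sigma)\ge\frac{(\mathbf E|C\cap\hat S|)^2}{\tau\,(\mathbf E|C|/\sigma+4\kappa^2d)}.$$

*Proof.* Let $f$ be the envelope of the function in Lemma 9. It is even, so $\nabla f(0)=0$. Also $f(0)\le2\kappa^2d$. Apply Lemma 4(i) with $g=e_{[C]}$, and then (4) with $x=0$ and $h=te$:

$$t\,\mathbf E|C\cap\hat S|-\frac{\mathbf E|C|}{2\sigma}\le\mathbf Ef(te_{[\hat S]})\le2\kappa^2d+\tfrac12\beta\tau t^2.$$

Take $t=\mathbf E|C\cap\hat S|/(\beta\tau)$. ∎

**Corollary 11.** *Let $q$ be a prime power.*

*(i) Let $X\subseteq\mathbf F_q$ have $\tau$ elements, and index the coordinates by $X\times\mathbf F_q$. Let $\hat S$ be the graph of a uniformly random polynomial of degree less than $k$, where $1\le k\le\tau$. Then, with absolute constants,*

$$\beta(\hat S,\sigma)=\Theta\big(\alpha\sigma+\min\{\sigma,\tau/k\}\big).$$

*(ii) Let $\hat S$ be a uniformly random line of the projective plane over $\mathbf F_q$. Thus $n=q^2+q+1$ and $\tau=q+1$. This sampling has the same pair probabilities as the $\tau$-nice sampling, yet $\beta(\hat S,\tau)=\Theta(\sqrt n)$.*

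*Proof.* (i) The values of the polynomial at any $k$ points are independent and uniform, so Theorem 8 applies with $\rho=\alpha=1/q$. Any $k$ coordinates lie on at most one graph, so Theorem 10 applies with $C=\hat S$ and $d=k$. Combine both bounds with (6).

(ii) Two points lie on exactly one of the $n$ lines, and $1/n=\tau(\tau-1)/(n(n-1))$. Use Theorem 10 with $C=\hat S$ and $d=2$, together with (6). ∎

## 6 Failure of convergence

Losing the ESO does not by itself prevent convergence. We now show that PCDM can fail outright when the coordinates are selected by polynomial hashing.

Fix $k\ge2$, and choose $m$ so large that $D=\binom{m+k-1}{k-1}$ satisfies $\log_2D\le m-k-1$. For $k=2$ one can take $m=6$. Let $q=2^r$ with $r\ge1$, and index the $n=q^m$ coordinates by $\mathbf F_q^m$.

Let $\hat S$ be the zero set of a uniformly random polynomial in $m$ variables of total degree less than $k$. By interpolation, the events $\{i\in\hat S\}$ are $k$-wise independent, with probability $\alpha=1/q$. Put $\sigma=q=n^{1/m}$.

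If these events were fully independent, (13) would show that $v=2e$ is valid on all of $\mathcal F_\sigma$. Since the pair probabilities agree, $v=2e$ remains valid under $\hat S$ for the quadratics in $\mathcal F_\sigma$.

**Theorem 12.** *For this sampling and any positive $v$ with $\max_iv_i\le\sigma/4$, there are $f\in\mathcal F_\sigma$ and $x_0$ such that every run of PCDM with $\Psi=0$ satisfies*

$$f(x_t)=f(x_0)>\min f\qquad\text{for all }t.$$

*Proof.* Let $\mathcal Z\subseteq\{\pm1\}^n$ consist of the vectors obtained from $e$ by repeatedly flipping all signs on a possible value of $\hat S$. We construct $f$ so that PCDM does nothing but flip these signs.

*Size and separation of $\mathcal Z$.* The indicator of the zero set of a polynomial $P$ is $1-P^{q-1}$. The field has characteristic two. So the indicator of the set on which two members of $\mathcal Z$ differ is a sum of such functions.

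Write $P^{q-1}=\prod_{j=0}^{r-1}P^{2^j}$. By the Frobenius identity, each factor lies in the span of $D$ fixed monomials, one of which is $1$. Hence all these sums lie in an $\mathbf F_q$-space of dimension at most $p:=D^r$. Binary vectors that are independent over $\mathbf F_2$ remain independent over $\mathbf F_q$, so $|\mathcal Z|\le2^p$.

The sums have degree at most $(k-1)(q-1)$. By the minimum distance of generalized Reed–Muller codes [17], a nonzero function on $\mathbf F_q^m$ of at most this degree is nonzero at $\Delta:=q^{m-k+1}$ or more points. Thus distinct members of $\mathcal Z$ differ in at least $\Delta$ coordinates. The choice of $m$ gives $2\le p\le\Delta/q^2$.

*The function.* Put

$$u_i=\frac1{2v_i}-\frac1\sigma\ge\frac1\sigma,\qquad U=\sum_iu_i,\qquad\theta=\frac{2\Delta}\sigma,$$

and define

$$V(y)=\frac1{2\theta}\Big(\sum_{s\in\mathcal Z}(\langle s,y\rangle-U+\theta)_+^p\Big)^{2/p}.$$

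For $p\ge2$, the second difference of $\frac12\|\cdot\|_p^2$ in a direction $\eta$ is at most $(p-1)\|\eta\|_p^2$ [18]. The convex function $\frac12\|z_+\|_p^2=\min_{z'\ge0}\frac12\|z+z'\|_p^2$ inherits this bound. So the left side of (8) is at most

$$\frac{p\,|\mathcal Z|^{2/p}}{\theta}\,t^2\le\frac{2p\sigma}{\Delta}\,t^2\le\frac2q\,t^2\le t^2.$$

Let $f\in\mathcal F_\sigma$ be the envelope of $V$. Since $U\ge n/\sigma\ge\theta$, we have $V(0)=0$. Hence $\min f=f(0)=0$.

*The iterates.* For $s\in\mathcal Z$ let $y^s=(s_iu_i)_i$. Then $\langle s,y^s\rangle=U$, while $\langle s',y^s\rangle\le U-\theta$ for every other $s'\in\mathcal Z$. So at $y^s$ the function $V$ touches its convex minorant $\frac1{2\theta}(\langle s,y\rangle-U+\theta)_+^2$. It follows that $V(y^s)=\theta/2$ and $s\in\partial V(y^s)$.

By Lemma 4(ii), the point $x^s=y^s+s/\sigma=(s_i/(2v_i))_i$ satisfies

$$\nabla f(x^s)=s,\qquad f(x^s)=\frac\theta2+\frac n{2\sigma}.$$

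A step from $x^s$ subtracts $s_i/v_i$ from each sampled coordinate, which flips its sign. Started at $x_0=x^e$, the method therefore stays in $\{x^s:s\in\mathcal Z\}$, where $f$ is constant and positive. ∎

Larger parameters are slow. Suppose that $v_i>\sigma/4$ and $t\ge\sigma/(16\alpha)$. Take $f(x)=\lambda x_i^2/2$ with $\lambda=\sigma/(16\alpha t)\le1$, and start from $e_i$. Then

$$\mathbf Ef(x_t)\ge\frac\lambda2\left(1-\frac{2\alpha\lambda t}{v_i}\right)\ge\frac{\sigma}{64\alpha t}.$$

With $v=2e$, the bound (5) for this instance is at most $3/(2\alpha t)$. Hence every choice of $v$ either fails on some member of $\mathcal F_\sigma$ or loses a factor of order $n^{1/m}$.

## 7 Discussion

### 7.1 Comparison for doubly uniform samplings

Each of the four ESO parameters in [1, Table 3] has the form $(1-b)L+bw$, for a pair $(L,w)$ satisfying (1) and (2). The pair is recovered by setting $\tau=1$ and $\tau=n$. For $1<\tau<n$, formula (13) reproduces all four within a factor $1+1/\min\{\tau-1,n-\tau\}$. It also allows $L$ and $w$ to come from different assumptions.

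Suppose that $f=\sum_Jf_J$, where each $f_J$ is convex, is $C^2$, and depends only on the coordinates in $J$. Then $\nabla^2f_J\preceq|J|\operatorname{Diag}(\nabla^2f_J)$, so Corollary 7 gives

$$v_i=4\sup_x\sum_J\big(1+b(|J|-1)\big)\,\partial_i^2f_J(x).$$

The supremum stands outside the sum. This avoids the loss in [1, Example 22] while keeping the individual sizes $|J|$.

For $f(x)=\log\sum_j\exp\langle a_j,x\rangle$ with $\omega$-sparse vectors $a_j$, one may take $L_i=\max_ja_{ji}^2$ and $w=\omega L$. For the $\tau$-nice sampling, (13) then gives $v\le(1+\omega\tau/n)L$. The formula of [7] for this function involves the number of terms, and this one does not.

### 7.2 Comparison for general samplings

For quadratics, the ESO depends only on pair probabilities [8]. For the three samplings in Table 1, a direct computation shows that the parameter $(1+\alpha\sigma)e$ is valid for all quadratics in $\mathcal F_\sigma$. In the first two rows this improves to $(1+b(\sigma-1))e$.

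The gap of order $\sqrt n$ in Corollary 11 is the largest possible for samplings of fixed size. Indeed, $\beta\le\min\{\sigma,\tau\}$, while quadratics already require $\max\{1,\alpha\sigma\}$. The ratio is at most $\min\{\tau,n/\tau\}\le\sqrt n$.

Neither high entropy nor full support guarantees a good ESO. In Corollary 11(ii), draw a line with probability $1/2$ and a $\tau$-nice set otherwise. This mixture has the support and pair probabilities of the $\tau$-nice sampling, and at least half its entropy. Let $C$ be the line in the first case and empty in the second. Theorem 10 still gives $\beta=\Omega(\sqrt n)$.

Two questions remain open. We do not know whether the factor $\log^2n$ in Theorem 2 can be reduced. Also, for a general sampling our lower bounds concern the ESO and monotonicity in expectation. We have proved permanent non-convergence only for the samplings of Section 6.
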